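\documentclass[11pt]{article}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbP}{\mathbb P}
\newcommand{\bbF}{\mathbb F}
\newcommand{\Reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PT}{\operatorname{PT}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\Normal}{\operatorname{Normal}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\sK}{\mathcal K}
\newcommand{\iid}{\mathrel{\overset{\mathrm{iid}}{\sim}}}

\title{Mixtures of P\'olya Trees Can Learn the Wrong Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
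Mixtures of P\'olya trees are a standard way to shrink a continuous distribution toward a parametric family. We show that, with normal centering, the usual parameters $\alpha j^2$, and $\alpha$ fixed, the posterior of the centering distribution moves off to infinity, even when the data are exactly normal. As a result, the probability of every bounded interval is underestimated by an amount of exact order $N^{-2/5}(\log N)^{-3/5}$, and its credible intervals have coverage tending to zero. If the location of the center is fixed or bounded, the posterior of the population mean diverges. The same failures occur under light-tailed priors on $\alpha$, at rates that we determine, whereas exponential tails (or heavier tails, for non-normal data) give a Bernstein--von Mises theorem. This reverses the roles of light and heavy tails found by \citet{linero2026} for the Dirichlet process. If the tree is truncated at the customary depth, the center escapes even under a gamma prior on $\alpha$.
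\end{abstract}

\section{Introduction}

A nonparametric prior is often used to hedge a parametric model. One centers the prior on a family $\{H_\theta\}$ and lets the data choose both the target $H_\theta$ and a concentration parameter $\alpha$. \citet{linero2026} showed that this goes wrong for the Dirichlet process with continuous data: the posterior is consistent when the prior on $\alpha$ has light tails, and inconsistent when the tails are exponential or heavier. The cause is that the prior expects ties. The natural repair is to use a P\'olya tree, which is also conjugate but produces densities. We show that the repaired model fails too, and that it fails for the opposite priors on $\alpha$.

The model is the mixture of P\'olya trees \citep{lavine1992,hanson2002,hanson2006}
\begin{align}
  \label{eq:model}
  (\alpha,\theta)\sim\pi_\alpha\times\pi_\theta,\qquad
  [P\mid\alpha,\theta]\sim\PT(\alpha,H_\theta),\qquad
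  [Y_1,Y_2,\ldots\mid P]\iid P .
\end{align}
Here $\theta=(\mu,\sigma)$ and $H_\theta=\Normal(\mu,\sigma^2)$. The tree splits at the dyadic quantiles of $H_\theta$, and its $j$th round of splits uses $\Beta(\alpha j^\gamma,\alpha j^\gamma)$ variables, where $\gamma>1$. The default is $\gamma=2$.

Suppose that in fact $Y_i\iid P_0$. Throughout, $P_0$ and $\pi_\theta$ satisfy conditions \eqref{eq:truth} and \eqref{eq:prior} of Section~\ref{sec:background}. These allow $P_0$ to be a normal, a finite mixture of normals, or a logistic distribution, and they allow inverse-gamma, half-Cauchy, and log-normal priors for the scale. With $V(\alpha)=-\log\pi_\alpha(\alpha)$, we distinguish three kinds of behavior as $\alpha\to\infty$.
\begin{description}[itemsep=0pt]
\item[Light Tail (L)] $V(\alpha)\asymp\alpha^q$ for some $q>1$, or $\pi_\alpha$ has bounded support, in which case we set $q=\infty$. A fixed $\alpha$ has $q=\infty$.
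\item[Exponential Tail (E)] $V(\alpha)\asymp\alpha$.
\item[Heavy Tail (H)] $V(\alpha)/\alpha\to0$.
\end{description}
Stochastic orders refer to drawing $Y_{1:N}$ from $P_0$ and then $(\alpha,\theta,P)$ from the posterior. We write $X_N\asymp_p x_N$ if $X_N>0$ with probability tending to one and both $X_N/x_N$ and $x_N/X_N$ are $O_p(1)$. The density of $H_\theta$ is $h_\theta$.

\begin{theorem}
  \label{thm:light}
  Assume (L), and define
  \begin{align*}
    b_N=\{N^{\gamma+1}(\log N)^\gamma\}^{1/(2\gamma+1+1/q)},\qquad
    L_N=\frac{b_N^2}{N\log N},\qquad r_N=\frac{b_N}{N\log N}.
  \end{align*}
  Both $L_N$ and $\sqrt N\,r_N$ grow polynomially, and the following hold.
  \begin{enumerate}[label=(\alph*),itemsep=0pt]
  \item $\alpha\asymp_p b_N^{1/q}$, and $-\log h_\theta(y)\asymp_p L_N$ for every $y$.
  \item $P_0(J)-P(J)\asymp_p r_N$ for every bounded interval $J$ of positive length. Hence the coverage of equal-tailed credible intervals for $P(J)$ tends to zero.
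  \item If the prior of $\mu$ has bounded support, then $\log\sigma\asymp_p L_N$, and $|\int y\,P(dy)|\ge\sigma N^{-5}$ with probability tending to one. Hence the posterior of the mean diverges faster than any power of $N$.
  \end{enumerate}
\end{theorem}

For $\gamma=2$ and fixed $\alpha$ we have $L_N=(N/\log N)^{1/5}$ and $r_N=N^{-2/5}(\log N)^{-3/5}$. The theorem applies when $P_0$ belongs to the centering family. For example, take standard normal data, the center $\Normal(0,\sigma^2)$, an inverse-gamma prior on $\sigma^2$, and $\alpha=1$. The posterior of the mean is then inconsistent.

Heavier tails for $\alpha$ remove the bias in (b). Let $F$, $F_0$ and $\bbF_N$ be the distribution functions of $P$, $P_0$ and the empirical distribution $\bbP_N$.

\begin{theorem}
  \label{thm:heavy}
  \begin{enumerate}[label=(\alph*),itemsep=0pt]
  \item Assume (E), or assume (H) and that $P_0$ is not normal. For any $y_1,\ldots,y_k$, the posterior law of $(\sqrt N\{F(y_i)-\bbF_N(y_i)\})_{i\le k}$ converges weakly, in $P_0$-probability, to the centered normal law with covariances $F_0(y_i\wedge y_j)-F_0(y_i)F_0(y_j)$. Hence the credible intervals in Theorem~\ref{thm:light}(b) have asymptotically correct coverage.
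  \item Suppose $P_0=H_{\theta_0}$ and $\pi_\theta(\|\theta-\theta_0\|\le\delta)\ge\delta^C$ for some $C$ and all small $\delta$. Then $(\mu,\log\sigma)=O_p(1)$ under (E), and $\theta\to\theta_0$ in probability under (H).
  \end{enumerate}
\end{theorem}

When the parametric model is right, then, the center diverges under (L), stays bounded under (E), and is learned under (H). We do not determine whether $\theta\to\theta_0$ under (E), and the three tail conditions do not exhaust all priors.

\subsection{Comments}

For a P\'olya tree with a fixed center, consistency results go back to \citet{lavine1994} and \citet{barron1999}. \citet{ghosal1999} used P\'olya trees to obtain consistency in the location problem of \citet{diaconis1986}. Rates and Bernstein--von Mises theorems are due to \citet{castillo2017}, with adaptive versions by \citet{castillo2021} and \citet{castillo2022}; in these three papers the partition is fixed. We do not know of earlier rates, or of results on the limiting behavior of $(\alpha,\theta)$, for \eqref{eq:model}, where the partition moves with $\theta$. A check of weak consistency would not reveal the problem, because $F$ converges uniformly to $F_0$ in all of our regimes (Lemma~\ref{lem:constraints}).

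Two ideas from other settings lie behind the argument. The first is that the marginal likelihood will use a hyperparameter to rescale a prior that is too rough, and that the selected value can be located by prior mass calculations \citep{szabo2013,rousseau2017}. The second is that sets of very small prior mass have small posterior mass, which can be used to prove lower bounds \citep{ghosal2000,castillo2008}. Failures of the Bernstein--von Mises theorem through bias are also known for other priors \citep{castillo2012}. What is new here is that the \emph{centering} parameter acts as a smoothing parameter, and that this role overrides its intended one.

\subsection{Where This Shows Up in Practice}

Mixtures of P\'olya trees are used for density estimation, for errors and random effects in regression, and in survival analysis \citep{hanson2006,jara2011}. They are also a natural candidate for the problem that motivated \citet{linero2026}, in which several groups share $(\alpha,\theta)$. For a fixed number of groups of size $N$, Theorem~\ref{thm:light} holds for each group with the same proof: the divergences in Lemma~\ref{lem:evidence} add over groups, and every later step concerns one group at a time.

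Software truncates the tree, and a common rule of thumb is to use about $\log_2N$ levels \citep{hanson2002,hanson2006}. Truncation does not keep the center in place, and it also removes the protection given by a gamma prior.

\begin{theorem}
  \label{thm:finite}
  Stop the tree after $D_N=d\log_2N+O(1)$ rounds of splits, where $d>1/3$, and let $P$ be proportional to $H_\theta$ within each terminal cell. Under (L) or (E), $h_\theta(y)\le N^{1/3-d+o_p(1)}$ for every $y$. If also $\mu$ and $1/\alpha$ are bounded under the prior, then the variance of $P$ is at least $N^{2d-5/3-o_p(1)}$. For $d=1$, the posterior of the variance is therefore inconsistent.
\end{theorem}

\section{Some Background}
\label{sec:background}

The \emph{cells of level $l\ge0$} are the $2^l$ intervals between consecutive quantiles of $H_\theta$ of orders $j2^{-l}$, closed on the right. A cell $I$ of level $l$ has a left child $I^0$ and a right child $I^1$. We say $P\sim\PT(\alpha,H_\theta)$ if the \emph{splits} $W_I=P(I^0)/P(I)$ are independent with
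\begin{align*}
  W_I\sim\Beta(a_l,a_l),\qquad a_l=\alpha(l+1)^\gamma .
\end{align*}
The mean of $P$ is $H_\theta$. Since $\sum_l a_l^{-1}<\infty$, $P$ has a density $f$ almost surely \citep{kraft1964,lavine1992}. Let $N_I$ be the number of observations in $I$. Given $(\alpha,\theta,Y_{1:N})$, the splits are again independent, with
\begin{align}
  \label{eq:conj}
  W_I\sim\Beta(a_l+N_{I^0},\,a_l+N_{I^1}).
\end{align}
The $\Beta(a,a)$ density is $c_a\{4w(1-w)\}^{a-1}$, where $c_a\asymp\min(a,\sqrt a)$.

The letters $c$ and $C$ denote positive constants that may change between appearances. They never depend on $N$, $\alpha$ or $\theta$, and dependence on a radius $R$ is shown by a subscript. We assume that $P_0$ has a positive differentiable density such that, for some $\kappa\ge1$,
\begin{align}
  \label{eq:truth}
  p_0(y)\le Ce^{-c|y|^\kappa}\qquad\text{and}\qquad|(\log p_0)'(y)|\le C(1+|y|)^{\kappa-1}.
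\end{align}
We assume that $\pi_\theta$ is proper and that, for some $R_0$ and all large $s$,
\begin{align}
  \label{eq:prior}
  \pi_\theta(|\mu|\le R_0,\ s\le\sigma\le2s)\ge e^{-C(\log s)^2}.
\end{align}

We call $\Lambda(y)=-\log_2h_\theta(y)$ the \emph{depth} of $y$. It is roughly the level at which the cells near $y$ have unit length. For $R\ge1$ let $\Lambda_R=\max_{|y|\le R}\Lambda(y)$, and note that $\Lambda_R\ge1$. Put $z=(R+|\mu|)/\sigma\ge1/\sigma$. With $\phi$ the standard normal density, $2^{-\Lambda_R}=\phi(z)/\sigma\le z\phi(z)\le e^{-z^2/4}$. Therefore
\begin{align}
  \label{eq:slope}
  \frac{(R+|\mu|)^2}{\sigma^2}\le3\Lambda_R
  \qquad\text{and}\qquad
  \sup_{|y|\le R}|(\log h_\theta)'(y)|\le\frac{3\Lambda_R}{R}.
\end{align}

\section{The High Level Argument}
\label{sec:high}

This section is heuristic. Suppose the data lie at depth about $\Lambda$. Relative to the truth, the marginal likelihood of $(\alpha,\theta)$ pays two penalties.

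The first is for roughness. A split fluctuates by about $a_l^{-1/2}$, while the true conditional probability in a short cell is close to $1/2$. The data detect this difference in every cell that holds more than about $a_l$ observations. The number of such cells is about $N/a_l$, where $l\approx\Lambda+\log N$, and a typical one costs a constant.

The second is for reaching the data. Nearly all of the mass must pass through $\Lambda$ consecutive splits, each of which the prior expects to be even. The split at level $l$ costs about $a_l\log N$. Adding $V$, we expect the posterior to concentrate near the minimizer of
\begin{align*}
  \frac{N}{\alpha(\Lambda+\log N)^\gamma}+\alpha\Lambda^{\gamma+1}\log N+V(\alpha).
\end{align*}
The prior on $\theta$ is too weak to matter, since taking $\sigma=2^\Lambda$ costs only $O(\Lambda^2)$. We now take $\gamma=2$ and ignore logarithms.

\paragraph{Fixed concentration.} The first term can be reduced only by increasing $\Lambda$. Balancing $N/\Lambda^2$ against $\Lambda^3$ gives $\Lambda\approx N^{1/5}$ and a total penalty of $N^{3/5}$. A center that matches the data has a penalty of nearly $N$.

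\paragraph{Half-normal prior.} Increasing $\alpha$ also helps, but it costs $\alpha^2$. The three terms balance at $\alpha\approx N^{3/11}$ and $\Lambda\approx N^{1/11}$, with total $N^{6/11}$.

\paragraph{Exponential prior.} Now $\alpha$ can grow to about $\sqrt N$, and polynomial growth of $\Lambda$ no longer pays. When the logarithms are restored, the total penalty is $o(\sqrt N)$.

\paragraph{Why the posterior is biased.} A P\'olya tree is smoothest where its center has little mass, so smooth data favor a center that fits them badly. By \eqref{eq:conj}, each split on the way down to the data then sends a fraction of about $a_l/N$ of the mass into an empty cell. The total loss is $\alpha\Lambda^{\gamma+1}/N$, which exceeds the sampling error under (L). If the depth comes from a large $\sigma$, some of the lost mass lies at distance $2^\Lambda$, and this destroys the moments.

\section{Formal Arguments}
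\label{sec:formal}

We first bound the marginal likelihood from below. We then use this bound to exclude values of $(\alpha,\theta)$, and finally study $P$ given the values that remain. All statements are for sufficiently large $N$.

Let $\sK(n,p,a)$ be the Kullback--Leibler divergence $\KL(\cdot\|\cdot)$ between the law of $n$ Bernoulli$(p)$ trials and the $\Beta(a,a)$ mixture of such laws. Put $g(p)=-\log\{4p(1-p)\}\ge(1-2p)^2$.

\begin{lemma}[One split]
  \label{lem:split}
  Fix $a_*>0$. For $a\ge a_*$, $n\ge1$ and $p\in[0,1]$,
  \begin{align}
    \sK(n,p,a)&\le C\min\{n(n-1)/a^2,\sqrt{n/a}\}+C\min(n,a)\,g(p),\label{eq:fine}\\
    \sK(n,p,a)&\le C\min(n,a)\log(en).\label{eq:crude}
  \end{align}
\end{lemma}

\begin{proof}
  Suppose $n\le\max(a,1)$. After $j<n$ trials, the predictive probability $\hat w_j$ of the mixture lies in $[1/3,2/3]$, and $\E(\hat w_j-p)^2\le j/a^2+(1-2p)^2$. The divergence between Bernoulli$(p)$ and Bernoulli$(w)$ is at most $(p-w)^2/\{w(1-w)\}$. The chain rule gives $\sK\le C\{n(n-1)/a^2+n(1-2p)^2\}$, which implies both bounds.

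  Now suppose $n>\max(a,1)$. For \eqref{eq:fine} we may assume $0<p\le1/2$. Restrict the mixture to $w\in[p,p+p/(2\sqrt n)]$. For such $w$, the divergence between the two laws of $n$ trials is at most $1$, and $w(1-w)\ge p(1-p)\{1-1/(4n)\}$. The interval therefore has prior mass at least $cp\sqrt{a/n}\,e^{-ag(p)}$. Since $\log(1/p)\le g(p)+\log4$, convexity gives
  \begin{align*}
    \sK\le C+\tfrac12\log(n/a)+(a+1)g(p),
  \end{align*}
  which implies \eqref{eq:fine}. For \eqref{eq:crude}, a sequence with counts $(n_0,n_1)$ has Bernoulli probability at most $n_0!n_1!/n!$. Its mixture probability is $(a)_{n_0}(a)_{n_1}/(2a)_n$, in rising factorials. Now use $(a)_j\ge\min(a,1)\,j!/n$ for $j\le n$, and $(2a)_n\le n!(en)^{2a}$.
\end{proof}

Let $T$ be a multiple of $(\log N)^{1/\kappa}$ so large that $P_0(|Y|>T)\le N^{-2}$ and $p_0(y)\le N^{-2}$ for $|y|\ge T/2$. Let $P_T$ be $P_0$ conditioned on $[-T,T]$. Let $Q_{\alpha,\theta}$ be the law of $Y_{1:N}$ given $(\alpha,\theta)$ under \eqref{eq:model}.

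\begin{lemma}[Marginal likelihood]
  \label{lem:evidence}
  Fix $a_*,\epsilon>0$ and let $\alpha\ge a_*$. If $|\mu|\le R_0$ and $\sigma=2^\lambda\ge T$, then
  \begin{align}
    \label{eq:ev1}
    \KL(P_T^N\|Q_{\alpha,\theta})\le C\left\{\alpha\lambda^{\gamma+1}\log N+\frac{N}{\alpha(\lambda+\log N)^\gamma}+\frac{N^{1/2+\epsilon}}{\sqrt\alpha}\right\}.
  \end{align}
  If $P_0=H_{\theta_0}$ and $\|\theta-\theta_0\|\le1/N$, then
  \begin{align}
    \label{eq:ev2}
    \KL(P_0^N\|Q_{\alpha,\theta})\le C\left\{1+\frac{N}{\alpha(\log N)^\gamma}+\frac{N^{1/2+\epsilon}}{\sqrt\alpha}\right\}.
  \end{align}
\end{lemma}

\begin{proof}
  Reveal the cells containing the observations one level at a time. The cells generate the Borel sets, so by the chain rule the divergence in \eqref{eq:ev1} equals
  \begin{align*}
    \sum_{l\ge0}\ \sum_{I\text{ of level }l}\E\,\sK(N_I,p_I,a_l),\qquad p_I=P_T(I^0)/P_T(I),
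  \end{align*}
  where empty cells contribute zero. Put $s_l=\sigma2^{-l}$. On $[-T,T]$ we have $h_\theta\asymp1/\sigma$. A cell of level $l$ therefore meets $[-T,T]$ in length at most $Cs_l$, and it has length at least $cs_l$ if it lies inside $[-T,T]$. Also, $\log(p_0/h_\theta)$ is Lipschitz on $[-T,T]$ with constant $S=CT^{\kappa-1}$, and $TS\le C\log N$. Fix a small $c_0>0$.

  \emph{Top levels.} Levels with $s_l>c_0T$ have $l\le\lambda$, and each has $O(1)$ cells meeting $[-T,T]$. By \eqref{eq:crude} they contribute at most $C\alpha\lambda^{\gamma+1}\log N$.

  \emph{Boundary cells.} At each remaining level, at most two cells lie partly inside $[-T,T]$. They meet it within $\{|y|\ge T/2\}$, so $P_T(I)\le CN^{-2}s_l$. By \eqref{eq:crude} their total contribution is $O(T\log N/N)$.

  \emph{Interior cells.} For all other cells we use \eqref{eq:fine}. The two children have equal $H_\theta$-mass, so $x=|\logit p_I|\le CSs_l$, and $g(p_I)=2\log\cosh(x/2)\le\min(x,x^2)$. There are at most $CT/s_l$ such cells at level $l$. Since $\log S\le C\lambda$, the second term of \eqref{eq:fine} contributes at most
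  \begin{align*}
    CTS\sum_{l\ge0}a_l\min(1,Ss_l)\le C\alpha\lambda^{\gamma+1}\log N .
  \end{align*}
  For the first term, at most $CTN^{\epsilon/2}$ interior cells have $s_l\ge N^{-\epsilon/2}$, and each contributes at most $C\sqrt{N/\alpha}$. At the deeper levels, $a_l\ge c\bar a$ with $\bar a=\alpha(\lambda+\log N)^\gamma$. Moreover, the envelope in \eqref{eq:truth} gives
  \begin{align}
    \label{eq:sums}
    \sum_IP_T(I)^2\le Cs_l\qquad\text{and}\qquad\sum_IP_T(I)^{1/2}\le Cs_l^{-1/2},
  \end{align}
  where the sums run over the interior cells of level $l$. We have $\E N_I(N_I-1)\le N^2P_T(I)^2$ and $\E\sqrt{N_I}\le\sqrt{NP_T(I)}$. With $x_l=Ns_l/\bar a$, these levels thus contribute at most $C(N/\bar a)\sum_l\min(x_l,x_l^{-1/2})$. This is at most $CN/\bar a$ because $x_l$ is geometric, and \eqref{eq:ev1} follows.

  For \eqref{eq:ev2}, use the same decomposition with $P_0$ in place of $P_T$. Apply \eqref{eq:fine} when $|1-2p_I|\le1/2$ and \eqref{eq:crude} otherwise. In both cases $\sK$ is at most the first term of \eqref{eq:fine} plus $CN_I(1-2p_I)^2\log N$. By Pinsker's inequality and the chain rule, the sum of $P_0(I)(1-2p_I)^2$ over all cells is at most $2\KL(P_0\|H_\theta)=O(N^{-2})$. Since $\int p_0^2/h_\theta\le C$, Cauchy--Schwarz gives \eqref{eq:sums} for $P_0$, with sums over all cells of level $l$ and $s_l=2^{-l}$. The first term of \eqref{eq:fine} is then summed as before, with $\lambda=0$.
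\end{proof}

Let $\Pi$ denote the prior and put $Z_N=\int\prod_i(f/p_0)(Y_i)\,d\Pi$. Call $b_N$ a \emph{budget} if $b_N\to\infty$, $b_N=o(N)$, and $(-\log Z_N)^+=O_p(b_N)$. The last condition holds whenever there are sets $A_N$ of values of $(\alpha,\theta)$ with
\begin{align}
  \label{eq:budget}
  -\log\Pi(A_N)+\sup_{A_N}\KL(P_T^N\|Q_{\alpha,\theta})=O(b_N),
\end{align}
or the same with $P_0$ in place of $P_T$. Indeed, by convexity, the left side bounds the divergence between $P_T^N$ and the full marginal law. The negative part of a log-likelihood ratio has mean at most $1$, so Markov's inequality applies to its positive part. Finally, $P_T$ has density at least $p_0$ on $[-T,T]$, and $P_T^N$ is within $1/N$ of $P_0^N$ in total variation.

Given a budget and $\eta>0$, choose a constant multiple $B$ of $b_N$ such that $Z_N\ge e^{-B}$ with probability at least $1-\eta$. Call a sequence of sets $A$ \emph{negligible} if $\E[\Pr(A\mid Y_{1:N})1\{Z_N\ge e^{-B}\}]\to0$. By Fubini's theorem, this holds whenever $\Pi(A)=o(e^{-B})$. Since $\eta$ is arbitrary, inequalities that hold outside negligible sets yield statements about stochastic order. From here on, constants may depend on $\eta$.

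\begin{lemma}[Constraints on the hyperparameters]
  \label{lem:constraints}
  Fix $R\ge1$. Outside a negligible set,
  \begin{enumerate}[label=(\roman*),itemsep=0pt]
  \item $\|F-F_0\|_\infty\le C\sqrt{B/N}$;
  \item $\Lambda_R\le4B$, and either $\Lambda_R\le C_R$ or $\alpha\Lambda_R^{\gamma+1}\log\Lambda_R\le CB$;
  \item $\alpha(\Lambda_1+\log N)^\gamma\ge cN/B$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) Let $M=\lceil40B\rceil$, and let $\|P-P'\|_M$ be the supremum of $|P(A)-P'(A)|$ over unions $A$ of at most $M$ intervals. This class has VC dimension $2M$. Under sampling from any $P$ we therefore have $\E\|\bbP_N-P\|_M\le C_0\sqrt{M/N}$, with $C_0$ universal \citep[Chapters~3--4]{devroye2001}. By the bounded differences inequality, $\|\bbP_N-P\|_M$ exceeds $\delta_N=(C_0+1)\sqrt{M/N}$ with probability at most $e^{-2M}$. Hence the event $\|\bbP_N-P_0\|_M\le\delta_N$ has $P_0^N$-probability tending to one, and has $P^N$-probability at most $e^{-2M}$ if $\|P-P_0\|_M>2\delta_N$. By Fubini's theorem, outside a negligible set,
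  \begin{align}
    \label{eq:close}
    \|P-P_0\|_M\le2\delta_N .
  \end{align}

  (ii) On one of the intervals $[R,R+1]$ and $[-R-1,-R]$ we have $h_\theta\le2^{-\Lambda_R}$. That interval is covered by two cells of level $m=\lfloor\Lambda_R\rfloor$. Under \eqref{eq:close}, one of these cells has $P(I)\ge c_R$. We bound the prior probability of this event given $(\alpha,\theta)$. Since $\E P(I)=2^{-m}$, it is at most $C_R2^{-m}$, which is $o(e^{-B})$ uniformly over $\Lambda_R>4B$.

  For the second claim, let $\psi$ be the digamma function, which satisfies $\psi'(x)\ge1/x$. If $W\sim\Beta(a,a)$ and $t>0$, then
  \begin{align*}
    \log\E W^t=-\int_a^{2a}\{\psi(x+t)-\psi(x)\}\,dx\le-a\log\left(1+\frac t{2a}\right).
  \end{align*}
  Now $P(I)$ is a product of independent $\Beta(a_l,a_l)$ variables, $l<m$. Markov's inequality with $t=2ma_m$ gives
  \begin{align*}
    \log\Pi\{P(I)\ge c_R\mid\alpha,\theta\}\le C_R\,\alpha m^{\gamma+1}-\frac{\alpha m^{\gamma+1}}{\gamma+1}\log(1+m).
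  \end{align*}
  Once $\Lambda_R$ exceeds a constant depending on $R$, the right side is at most $-c\alpha\Lambda_R^{\gamma+1}\log\Lambda_R$, where $c$ depends only on $\gamma$. This proves (ii).

  (iii) Fix $(\alpha,\theta)$ with $\Lambda_1\le4B$, and cut $[-1,1]$ into $M$ equal blocks. By \eqref{eq:truth} and \eqref{eq:slope}, each of $p_0$ and $h_\theta$ varies by a factor of at most $2$ on a block. Block $j$ contains a cell $I_j$ that carries at least a quarter of its $H_\theta$-mass. This cell has level at most $\Lambda_1+\log_2M+1$. It also has $P_0(I_j)\ge c/M$ and $p_j=P_0(I_j^0)/P_0(I_j)\in[1/5,4/5]$. The identity
  \begin{align*}
    P_0(I_j)(W_{I_j}-p_j)=W_{I_j}\{P_0(I_j)-P(I_j)\}+P(I_j^0)-P_0(I_j^0)
  \end{align*}
  shows that \eqref{eq:close} implies $\sum_jP_0(I_j)|W_{I_j}-p_j|\le8\delta_N$. So at least half of the indices have $|W_{I_j}-p_j|\le C\delta_N$, where $\delta_N\to0$.

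  Under the prior these $M$ splits are independent. Their densities on $[1/10,9/10]$ are at most $C\sqrt{a}$, where $a=\alpha(\Lambda_1+\log N)^\gamma$. If $a\le cN/B$ with $c$ small enough, then the conditional prior probability of \eqref{eq:close} is at most $2^M(C\delta_N\sqrt a)^{M/2}\le e^{-M}=o(e^{-B})$.
\end{proof}

We next compare the conditional posterior of $P$ with the Bayesian bootstrap $P^*$, which puts Dirichlet$(1,\ldots,1)$ weights on the observations. Its splits in nonempty cells are independent, with $W_I^*\sim\Beta(N_{I^0},N_{I^1})$; this law is degenerate when one count is zero. By the gamma representation of beta variables, we can realize \eqref{eq:conj} in these cells as
\begin{align*}
  W_I=(1-U_I)W_I^*+U_IW_I',\qquad U_I\sim\Beta(2a_l,N_I),\quad W_I'\sim\Beta(a_l,a_l),
\end{align*}
with all of the $W_I^*$, $U_I$ and $W_I'$ independent. Let $P^{(m)}$ use the splits $W_I^*$ at levels below $m$ and the splits $W_I$ at all other levels, so that $P^{(0)}=P$. Write $F^*$ and $F^{(m)}$ for the distribution functions, and $\E_N$ and $\Var_N$ for moments given $(\alpha,\theta,Y_{1:N})$.

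\begin{lemma}[The conditional posterior]
  \label{lem:conditional}
  We have $\Var_NF(y)\le1/N$ for all $y$. Fix $R\ge1$ and let $l_1=\lceil\Lambda_R+\log_2\Lambda_R\rceil+1$. With $P_0$-probability tending to one, for all $(\alpha,\theta)$, $|y|\le R-1$ and $0\le m\le l_1$,
  \begin{align}
    \label{eq:path}
    \E_N|F^{(m)}(y)-F^*(y)|\le\frac{C_R}N\left\{\alpha\Lambda_R^\gamma(l_1-m+1)+(\log N)^{\gamma+3}\right\}.
  \end{align}
\end{lemma}

\begin{proof}
  Let $I_l$ be the cell of level $l$ containing $y$, and let $n_l=N_{I_l}$. Put $a_{-1}=0$, $\beta_l=a_{l-1}+n_l$, and $t_l=2a_l+n_l\ge\beta_l$. Then $\beta_0=N$, and by \eqref{eq:conj},
  \begin{align}
    \label{eq:product}
    e_l:=\E_NP(I_l)=\prod_{j<l}\frac{\beta_{j+1}}{t_j}=\frac{\beta_l}N\prod_{j<l}\frac{\beta_j}{t_j},
    \qquad
    \E_NP(I_l)^2=e_l\prod_{j<l}\frac{\beta_{j+1}+1}{t_j+1}\le e_l\,\frac{\beta_l+1}{N+1}.
  \end{align}
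  The variable $F(y)$ is a function of the splits $W_{I_l}$. If we reveal them in order, the martingale increment at step $l$ is at most $P(I_l)|W_{I_l}-\E_NW_{I_l}|$ in absolute value. Since $\Var_NW_{I_l}\le(1-e_{l+1}/e_l)/(\beta_l+1)$, this increment has variance at most $(e_l-e_{l+1})/(N+1)$. Summing over $l$ proves the first claim.

  With probability tending to one, all intervals $I$ satisfy
  \begin{align}
    \label{eq:counts}
    |N_I-NP_0(I)|\le C(\sqrt{N_I\log N}+\log N).
  \end{align}
  This follows from Bernstein's inequality and a union bound over intervals whose endpoints are $P_0$-quantiles of orders $j/N$.

  Changing the splits at one level gives $|F^{(l)}(y)-F^{(l+1)}(y)|\le P^*(I_l)|W_{I_l}-W^*_{I_l}|$. Let $\Delta_l$ be the conditional mean of the right side, which is zero if $n_l=0$. Otherwise,
  \begin{align*}
    N\Delta_l=\frac{2a_ln_l}{2a_l+n_l}\,\E_N|W'_{I_l}-W^*_{I_l}| .
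  \end{align*}
  In particular $N\Delta_l\le2a_l\le C\alpha\Lambda_R^\gamma$ for $l<l_1$. The variances of $W'_{I_l}$ and $W^*_{I_l}$ are at most $1/a_l$ and $1/n_l$. With $p_l=P_0(I_l^0)/P_0(I_l)$, \eqref{eq:counts} therefore also gives
  \begin{align*}
    N\Delta_l\le C\{a_l|p_l-\tfrac12|+\sqrt{a_l\log N}+\log N\}.
  \end{align*}
  For $l\ge l_1$, the cell $I_l$ has too little $H_\theta$-mass to contain a unit subinterval of $[-R,R]$. It thus lies in $[-R,R]$ and has length at most $2^{\Lambda_R-l}$. By \eqref{eq:slope}, $|p_l-\frac12|\le C_R\Lambda_R2^{\Lambda_R-l}\le C_R2^{l_1-l}$. Let $l_2=l_1+\lceil\log_2N\rceil$. Then $a_{l_2}\le C\alpha\Lambda_R^\gamma(\log N)^\gamma$, so
  \begin{align*}
    N\sum_{l_1\le l<l_2}\Delta_l
    &\le C_R\{\alpha\Lambda_R^\gamma+(\alpha\Lambda_R^\gamma)^{1/2}(\log N)^{(\gamma+3)/2}+(\log N)^2\}\\
    &\le C_R\{\alpha\Lambda_R^\gamma+(\log N)^{\gamma+3}\}.
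  \end{align*}
  Finally, $I_{l_2}$ has length at most $1/N$, so \eqref{eq:counts} gives $\E_N|F^{(l_2)}(y)-F^*(y)|\le\bbP_N(I_{l_2})\le C\log N/N$. Adding these bounds proves \eqref{eq:path}.
\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of Theorem~\ref{thm:light}]
  Put $\alpha_N=b_N^{1/q}$. The definitions give
  \begin{align}
    \label{eq:balance}
    \alpha_NL_N^{\gamma+1}\log N=\frac N{\alpha_NL_N^\gamma}=b_N
    \qquad\text{and}\qquad r_N=\frac{\alpha_NL_N^{\gamma+1}}N .
  \end{align}
  The exponent of $N$ in $b_N$ lies strictly between $1/2$ and $1$. Let $A_N$ be the set where $|\mu|\le R_0$, $2^{L_N}\le\sigma\le2^{L_N+1}$ and $\alpha\in[\alpha_N,2\alpha_N]$. When $q=\infty$, replace the last interval by a fixed compact subset of $(0,\infty)$ with positive prior mass. Then $-\log\Pi(A_N)\le C(b_N+L_N^2)\le Cb_N$. By \eqref{eq:ev1} with $\epsilon$ small, \eqref{eq:budget} holds and $b_N$ is a budget.

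  \smallskip\noindent\emph{Part (a).} We work outside negligible sets. The tail of $\pi_\alpha$ gives $\alpha\le C\alpha_N$. Lemma~\ref{lem:constraints}(iii) and \eqref{eq:balance} then give $\Lambda_1+\log N\ge cL_N$. Hence, for each $R\ge1$,
  \begin{align*}
    \Lambda_R\ge cL_N,\qquad\log\Lambda_R\ge c\log N,\qquad\alpha\Lambda_R^\gamma\ge cN/b_N .
  \end{align*}
  Inserting the last two bounds in Lemma~\ref{lem:constraints}(ii) gives $\Lambda_R\le Cb_N^2/(N\log N)=CL_N$. It follows in turn that $\alpha\ge c\alpha_N$.

  The constant in $\Lambda_R\le CL_N$ does not depend on $R$. By \eqref{eq:slope}, the slope of $\Lambda(\cdot)$ on a fixed bounded interval is thus at most $CL_N/R$, where $R$ is as large as we like. So the oscillation of $\Lambda(\cdot)$ on any fixed bounded interval is $o_p(L_N)$. Together with $\Lambda_1\asymp_pL_N$, this proves (a).

  \smallskip\noindent\emph{Part (b).} Take $R$ with $J\subset[-R+1,R-1]$. By Lemma~\ref{lem:conditional}, $P(J)-\E_NP(J)=O_p(N^{-1/2})$. Also $\bbP_N(J)-P_0(J)=O_p(N^{-1/2})$, and $N^{-1/2}=o(r_N)$. It therefore suffices to show that $\bbP_N(J)-\E_NP(J)\asymp_pr_N$. Since $\E_NP^*=\bbP_N$, the upper bound is \eqref{eq:path} with $m=0$.

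  For the lower bound, let $m=\lfloor\inf_J\Lambda-\log_2(1+|J|)\rfloor$, where $|J|$ is the length of $J$. Then $H_\theta(J)\le2^{-m}$, so $J$ meets at most two cells of level $m$. By the proof of (a), $m\asymp_pL_N$, $0\le l_1-m=o_p(L_N)$, and $a_m/N=o_p(r_N)$. When $a_m\le N$, the factors in \eqref{eq:product} satisfy $\beta_j/t_j\le1-a_j/(3N)$ for $j<m$. Every cell $I$ of level $m$ then has
  \begin{align*}
    \E_NP(I)\le e^{-u}\left\{\bbP_N(I)+\frac{a_m}N\right\},
    \qquad\text{where}\quad u=\frac1{3N}\sum_{j<m}a_j\asymp_pr_N .
  \end{align*}
  The conditional distribution $P(\cdot\mid I)$ is shared by $P$ and $P^{(m)}$, and is independent of the splits at levels below $m$. Multiply the last display by $\E_NP(J\mid I)$ and sum over the cells that meet $J$. Using \eqref{eq:path}, we get
  \begin{align*}
    \E_NP(J)\le e^{-u}\left\{\E_NP^{(m)}(J)+\frac{2a_m}N\right\}=e^{-u}\{\bbP_N(J)+o_p(r_N)\}.
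  \end{align*}
  As $\bbP_N(J)\to P_0(J)>0$ and $r_N\to0$, this is the required lower bound. In particular, $\Pr\{P(J)\ge P_0(J)\mid Y_{1:N}\}\to0$ in probability, which gives the claim about coverage.

  \smallskip\noindent\emph{Part (c).} By \eqref{eq:slope}, $\sigma^{-2}\le3\Lambda_R/R^2$ for every $R$, so $\sigma^{-2}=o_p(L_N)$. If $\mu$ is bounded, then $\log_2\sigma=\Lambda(0)+o_p(L_N)\asymp_pL_N$. With probability tending to one, the rightmost cell $I$ of level $2$ therefore contains no data.

  Hold all splits but $W_I$ fixed. The mean of $P$, which exists almost surely, is affine in $W_I$. The absolute value of its slope is $P(I)$ times the difference between the conditional means on $I^1$ and $I^0$. The right child of $I^1$ lies at distance $c\sigma$ from $I^0$, so this slope is at least $c\sigma P(I)(1-W_{I^1})$ in absolute value.

  We have $1/\alpha=O_p(1)$ and $\alpha=o_p(N)$. By the gamma representation of \eqref{eq:conj}, each split $W$ at levels $0$ to $3$ has $1/(1-W)=O_p(N)$. The absolute slope thus exceeds $\sigma N^{-4}$ with probability tending to one. In that case $|\int y\,P(dy)|<\sigma N^{-5}$ confines $W_I\sim\Beta(a_2,a_2)$ to an interval of length $2/N$. The probability of any such interval tends to zero, uniformly over $c\le a_2\le N$.
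\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
  If all splits at levels below $m$ are within $\delta$ of $1/2$, then $\|F-H_\theta\|_\infty\le m\delta+2^{-m}$. Under the prior, a given split violates this requirement with probability at most $C_\delta e^{-c_\delta\alpha}$. Hence, for every $\delta>0$,
  \begin{align}
    \label{eq:tight}
    \Pi(\|F-H_\theta\|_\infty>\delta\mid\alpha,\theta)\le C_\delta e^{-c_\delta\alpha}.
  \end{align}

  \noindent\emph{Part (a).} Let $\alpha_N=\sqrt N(\log N)^{-(\gamma+1)/2}$. Apply \eqref{eq:ev1} and \eqref{eq:budget} on the set where $|\mu|\le R_0$, $T\le\sigma\le2T$ and $\alpha_N\le\alpha\le2\alpha_N$. This gives the budget
  \begin{align*}
    b_N=\sqrt N(\log N)^{(1-\gamma)/2}(\log\log N)^{\gamma+1},
  \end{align*}
  which is $o(\sqrt N)$ because $\gamma>1$.

  We claim that $\alpha=O_p(b_N)$. Under (E) this follows from the tail of $\pi_\alpha$. If $P_0$ is not normal, then $\inf_\theta\|F_0-H_\theta\|_\infty>0$, and the claim follows from \eqref{eq:tight} and Lemma~\ref{lem:constraints}(i). Either alternative in Lemma~\ref{lem:constraints}(ii) now gives $\alpha\Lambda_R^{\gamma+1}=O_p(b_N)$. By \eqref{eq:path} with $m=0$, we have $F(y_i)-F^*(y_i)=o_p(N^{-1/2})$ for each $i$. Given the data, the law of $P^*$ does not depend on $(\alpha,\theta)$, and $\sqrt N(F^*-\bbF_N)$ converges in law to the $F_0$-Brownian bridge for almost every data sequence \citep{lo1987}. This proves (a).

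  \smallskip\noindent\emph{Part (b).} Let $v_N=\sqrt N(\log N)^{-\gamma/2}$. Apply \eqref{eq:ev2} and \eqref{eq:budget} on the set where $\|\theta-\theta_0\|\le1/N$ and $k_Nv_N\le\alpha\le2k_Nv_N$. Under (E), taking $k_N=1$ gives the budget $b_N=v_N$. Under (H), letting $k_N\to\infty$ slowly enough gives a budget $b_N=o(v_N)$.

  Work outside negligible sets. If $\Lambda_1>\log N$, then parts (ii) and (iii) of Lemma~\ref{lem:constraints} give $\Lambda_1\le CB^2/N\to0$, a contradiction. So $\Lambda_1\le\log N$, and (iii) gives $\alpha\ge cv_N^2/B$. Under (E) this says $\alpha\ge cB$, and (ii) then bounds $\Lambda_1$. Since $\sigma\le2^{\Lambda_1}$ and $(1+|\mu|)^2\le3\Lambda_1\sigma^2$, both $\mu$ and $\log\sigma$ are bounded. Under (H) we have $\alpha/B\ge cv_N^2/B^2\to\infty$. Then \eqref{eq:tight} and (i) give $\|H_\theta-F_0\|_\infty\to0$ in probability, and hence $\theta\to\theta_0$.
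\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
  Take $|\mu|\le R_0$, $N^{d-1/3}\le\sigma\le2N^{d-1/3}$, and $\alpha$ in a fixed compact subset of $(0,\infty)$ with positive prior mass. Terminal cells inside $[-T,T]$ have length of order $N^{-1/3}$. The chain rule in the proof of Lemma~\ref{lem:evidence} now has $O(TN^{1/3})$ terms from splits, each $O\{(\log N)^{\gamma+1}\}$ by \eqref{eq:crude}. It also has a term $NP_T(I)\KL\{P_T(\cdot\mid I)\|H_\theta(\cdot\mid I)\}$ for each terminal cell $I$. For an interior cell, this divergence is at most $CS^2N^{-2/3}$. For a boundary cell with a fraction $x$ of its $H_\theta$-mass in $[-T,T]$, it is at most $\log(C/x)$, while $P_T(I)\le CxN^{-2}$. So $b_N=N^{1/3}(\log N)^{\gamma+2}$ is a budget.

  Work outside negligible sets. The proof of \eqref{eq:close} is unchanged, and the tail of $\pi_\alpha$ gives $\alpha\le CB$. Suppose $\Lambda_1+\log_2M+1<D_N$. Then all the cells used in the proof of Lemma~\ref{lem:constraints}(iii) are split, and that proof gives $\alpha(\log N)^\gamma\ge cN/B$. This is impossible, because $B^2(\log N)^\gamma=o(N)$. Therefore $\Lambda_1\ge\{d-1/3-o(1)\}\log_2N$.

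  On the other hand, $P\le2^{D_N}H_\theta$. Applying this and \eqref{eq:close} to the interval in the proof of Lemma~\ref{lem:constraints}(ii) gives $\Lambda_R\le D_N+C_R$. As in the proof of Theorem~\ref{thm:light}, \eqref{eq:slope} now shows that $\sigma^{-2}$ and the oscillation of $\Lambda(\cdot)$ on bounded intervals are $o_p(\log N)$. This proves the bound on $h_\theta(y)$, and gives $\sigma\ge N^{d-1/3-o_p(1)}$ when $\mu$ is bounded.

  Suppose finally that $1/\alpha$ is bounded as well. One of the two cells of level $1$ holds at least half of the data. By \eqref{eq:conj}, its outer child $I$ satisfies $1/P(I)=O_p(N)$. With probability tending to one, $I$ lies at distance at least $c\sigma$ from $[-1,1]$ and $P([-1,1])\ge c$. The variance of $P$ is then at least $c\sigma^2P(I)\ge N^{2d-5/3-o_p(1)}$.
\end{proof}

\end{document}
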